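# Efficiency bounds for false discovery rate controlling procedures under independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how closely a procedure controlling the False Discovery Rate (FDR) can imitate the Oracle Benjamini-Hochberg procedure. We consider $m$ independent $p$-values from a two-group model whose density $g$ is nonincreasing and not constant near 1. The Oracle knows $g(1)$, the identifiable bound on the proportion $\pi_0$ of true null hypotheses.

We prove a finite-sample inequality between the unused part of the FDR level and the variance of the False Discovery Proportion (FDP). It holds at each $g$, for every threshold procedure controlling FDR over the model. When the unused level is small compared with the standard deviation of the FDP, the inequality is asymptotically sharp under mild conditions. It is attained by averaging Storey's plug-in levels.

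We deduce the second-order power envelope of FDR control, assuming that the power of the Oracle has negative curvature as a function of the level. The envelope applies to procedures whose proportion of rejections concentrates at that of the Oracle, and to all procedures when randomizing the level strictly loses power. If $g(1-x)-g(1)$ behaves like $x^\beta$, the smallest expected number of true discoveries lost to the Oracle is of order $m^{1/(\beta+1)}$, with an explicit constant. For two-sided Gaussian tests this is $m^{1/3}$, whereas the most accurate FDP costs order $m^{3/5}$. A single data-driven procedure, with finite-sample FDR control, attains this order for each such $g$, and attains the constant when $\pi_0=g(1)$.

## 1. Introduction

When many hypotheses are tested, errors are usually measured by the False Discovery Proportion (FDP), the share of true null hypotheses among those rejected, and by its mean, the False Discovery Rate (FDR). Under independence, the procedure of Benjamini and Hochberg [1], called BH95 below, has FDR $\pi_0\alpha$ at level $\alpha$, where $\pi_0$ is the proportion of true nulls. An Oracle would run it at level $\alpha/\pi_0$. Adaptive procedures [2, 3, 8, 22, 23] try to recover this gain from the data. The best known, Sto02($\lambda$) [22] and its finite-sample version STS04($\lambda$) [23], estimate $\pi_0$ from the $p$-values above $\lambda$.

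Neuvial [17] proved central limit theorems at rate $1/\sqrt m$ for the FDP of these procedures, and ranked them by their asymptotic FDR. All of them generally fall short of the Oracle. He asked whether more powerful procedures can be built, and observed that moving $\lambda$ towards 1 exchanges bias for variance. He later obtained nonparametric rates for the FDP of kernel plug-in procedures, essentially $m^{-2/5}$ for two-sided Gaussian tests [18].

Much is now known about finite-sample FDR control with weighted estimators [7], data-driven choices of $\lambda$ [9, 12, 15] and leave-one-out refinements [13]. Gao and Roquain [10] proved a near-optimality property of min-Storey estimators within the class of plug-in procedures. Nguyen and Matias [19] showed that $\pi_0$ cannot be estimated at the parametric rate unless the alternative density vanishes on a set of positive measure. For a known distribution, Nie and Wu [20] found the first-order optimal trade-off between FDR and missed signals, which may require randomizing the level. To our knowledge, the exact cost of not knowing $\pi_0$, over all FDR controlling procedures, has not been determined.

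We determine this cost for concave distributions, under the conditions stated below. The starting point is that FDR control constrains an expectation under *every* distribution. Like unbiasedness, such a constraint forces variance at *each* distribution. The argument adapts the Chapman-Robbins inequality [4], and is related to the bias-variance lower bounds of [6, 14]. We then show that power depends linearly on the bias of the FDP, but quadratically on its fluctuations. The most powerful procedures therefore estimate $\pi_0$ from far fewer $p$-values than a mean squared error criterion would recommend.

**Organization of the paper.** Section 2 sets out the model and notation. Section 3 gives lower bounds on the fluctuations of the FDP, and section 4 constructs procedures attaining them. In section 5 we connect fluctuations with power and derive the power envelope. Section 6 discusses the results, which are proved in section 7.

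## 2. Background and notation

### 2.1. Background

**Model.** We use the two-group model of [11, 22]. Independently for $i=1,\dots,m$, hypothesis $i$ is a true null with probability $\pi_0\in(0,1]$. Its $p$-value $P_i$ is then uniform. Otherwise $P_i$ has a concave distribution function $G_1$, with density $g_1$ continuous on $(0,1]$. The $p$-values have distribution function $G$, density $g=\pi_0+(1-\pi_0)g_1$, order statistics $P_{(i)}$ and empirical distribution function $\widehat{\mathbb G}_m$. The target level $\alpha\in(0,1)$ is fixed.

**Definition 2.1** (Valid procedure). *A procedure rejects the $R$ smallest $p$-values, where $R$ is any function of the $p$-values and, possibly, of an independent random variable. It is* valid *if* $\mathsf{FDR}\le\alpha$ *for every $m$ and every $(\pi_0,G)$ in the model.*

This weak requirement is all that our lower bounds use. The procedures we construct control FDR for any fixed set of true nulls and arbitrary alternatives.

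**The Oracle.** Put
$$\bar\pi=g(1),\qquad \ell=\bar\pi/g,\qquad \bar\alpha=\alpha\pi_0/\bar\pi .$$
Given the data, hypothesis $i$ is a true null with probability $\pi_0/g(P_i)$. Hence
$$\mathbb E[\mathsf{FDP}\mid\text{data}]=\bar\alpha(1+Y),\qquad 1+Y=\frac{1}{\alpha(R\vee1)}\sum_{i\le R}\ell(P_{(i)}).\tag{1}$$
The pair $(\bar\pi,G)$ belongs to the model and gives the same law to the data. A valid procedure therefore has $\mathbb EY\le0$, that is, $\mathsf{FDR}\le\bar\alpha$. Our benchmark is procedure BH95 at level $\alpha/\bar\pi$, which we call the Oracle. It is procedure BH95o of [17] when $\pi_0=\bar\pi$.

**Condition C.1** (Existence). $g(0+)>\bar\pi/\alpha>1$.

This excludes criticality [5] and the case where everything may be rejected. It ensures that $G(t)=\bar\pi t/\alpha$ has a unique solution $\tau^\star\in(0,1)$, and that $g(\tau^\star)<\bar\pi/\alpha$.

*Remark* 2.2. Since $\ell$ is nondecreasing, replacing an arbitrary rejection set by the same number of smallest $p$-values cannot increase FDR or decrease power, anywhere in the model. Our bounds on power thus also cover procedures that reject arbitrary sets.

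### 2.2. Formalism

**Deficit and dispersion.** We describe a procedure at $(\pi_0,G)$ by
$$\varepsilon_m=1-\frac{\mathsf{FDR}}{\bar\alpha},\qquad \sigma_m^2=\frac{\operatorname{Var}(\mathsf{FDP})}{\bar\alpha^2}.$$
By (1), $\mathbb EY=-\varepsilon_m$ and $\operatorname{Var}Y\le\sigma_m^2$.

**Definition 2.3** (Stability). *Under Condition C.1, a procedure is* stable *at $G$ if $\mathbb P(|R/m-G(\tau^\star)|>\delta)=O(1/m)$ for every $\delta>0$.*

**Tail functionals.** Let $f(x)=g(1-x)/\bar\pi-1$. This function is continuous and nondecreasing on $[0,1)$, and $f(0)=0$. For $c>0$, let $h(c)$ be the length of $\{f<c\}$, and put
$$I(c)=\int_0^1(c-f)_+,\qquad J(c)=\int_0^1(c-f)_+^2,\qquad w_c=\frac{(c-f)_+}{I(c)}.$$
Then
$$\int w_cf=c-\frac{J(c)}{I(c)},\qquad \int w_c^2=\frac{J(c)}{I(c)^2}\ge\frac1{h(c)}.\tag{2}$$
By the Cauchy-Schwarz inequality, every probability density $w$ on $[0,1]$ satisfies
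$$\int wf\ge c-\|w\|_2\,J(c)^{1/2},\tag{3}$$
with equality for $w_c$. Weights of this form are classical in linear estimation [21].

**Condition C.2** (No flat tail). $f(x)>0$ *for all* $x>0$.

Equivalently, $h(c)\to0$ as $c\to0$. When Condition C.2 fails, a fixed $\lambda$ close to 1 already reaches $\bar\alpha$ at rate $1/\sqrt m$. Explicit rates will be given under a stronger condition.

**Condition C.3** (Power tail). $f(x)=Cx^\beta(1+O(x^{\beta'}))$ *as $x\to0$, for some $C,\beta,\beta'>0$.*

In that case, as $c\to0$,
$$h(c)\sim(c/C)^{1/\beta},\qquad I(c)\sim\frac{\beta\,c\,h(c)}{\beta+1},\qquad J(c)\sim\frac{2\beta^2c^2h(c)}{(\beta+1)(2\beta+1)}.\tag{4}$$

### 2.3. Overview of main results

Theorem 3.1 bounds the pair $(\varepsilon_m,\sigma_m)$ of any valid procedure. Theorems 3.3 and 4.4 identify the best attainable pairs under Conditions C.1 and C.2, in a range where the deficit is negligible compared with the dispersion. Theorem 5.1 expresses the power of a stable procedure in terms of this pair. Under a curvature condition, this yields the power envelope (Theorem 5.2) and, for power tails, a data-driven procedure of optimal order (Theorem 5.6).

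## 3. Fluctuations of FDR controlling procedures

### 3.1. An information inequality

**Theorem 3.1** (Deficit and dispersion). *For every valid procedure, every $(\pi_0,G)$, every $m$ and every $c>0$,*
$$\varepsilon_m+\sigma_m\big(e^{m\bar\pi J(c)}-1\big)^{1/2}\ \ge\ \frac{c}{1+c}\Big(1-\frac{h(c)}{\alpha}\Big).$$

The procedure need not be monotone, differentiable or of plug-in form. The bound holds at $G$ itself, so it applies even to a valid procedure designed with $G$ in mind.

**Corollary 3.2** (No parametric rate). *Under Condition C.2, every valid procedure satisfies $m\,\mathbb E(\mathsf{FDP}-\bar\alpha)^2\to\infty$. Under Condition C.3,*
$$\liminf_{m\to\infty}\ m^{2\beta/(2\beta+1)}\,\mathbb E(\mathsf{FDP}-\bar\alpha)^2>0.$$

The slow rates found for plug-in procedures in [18] thus reflect a limitation of FDR control itself.

### 3.2. The efficiency frontier

For a positive sequence $c_m\to0$, put
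$$e_m=\int w_{c_m}f,\qquad v_m=\frac1{m\bar\pi}\int w_{c_m}^2.\tag{5}$$

**Theorem 3.3** (Efficiency frontier). *Assume Condition C.2 and $e_m^2=o(v_m)$. Every valid procedure satisfies*
$$\liminf_{m\to\infty}\ \max\Big(\frac{\varepsilon_m}{e_m},\frac{\sigma_m^2}{v_m}\Big)\ge1 .$$

Under Condition C.3, (2) and (4) give the equation of this frontier:
$$e_m\,(m\bar\pi v_m)^\beta\to C\,\frac{(2\beta+2)^\beta}{(2\beta+1)^{\beta+1}}.\tag{6}$$

## 4. Results for procedures of interest

### 4.1. Averaged plug-in procedures

Let $N(s)$ be the number of $p$-values greater than $1-s$. Procedure STS04($1-s$) runs BH95 at level $\alpha ms/(1+N(s))$, truncated at $1-s$. We average these levels over $s$.

**Definition 4.1** (Averaged procedure). *Let $b\in(0,1)$. To each empirical distribution function $F$, associate a cap $\kappa(F)\in[0,1-b]$ and a probability measure $\nu(F)$ on $(0,b]$. We require that $\kappa(F')=\kappa(F)$ and $\nu(F')=\nu(F)$ whenever $F'=F$ on $[\kappa(F),1-b]$. With $\kappa$ and $\nu$ evaluated at $\widehat{\mathbb G}_m$, put*
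$$\widehat a=\alpha\int\frac{ms}{1+N(s)}\,\nu(ds),\qquad \widehat\tau=\max\{u\in[0,\kappa]:\widehat{\mathbb G}_m(u)\ge u/\widehat a\}.$$
*The procedure rejects the $p$-values not exceeding $\widehat\tau$. Its* weight function *is the probability density $w(x)=\int s^{-1}\mathbf 1_{x\le s}\,\nu(ds)$.*

**Theorem 4.2** (Finite-sample FDR control). *Suppose that the null $p$-values are independent, uniform, and independent of the other $p$-values, whose law is arbitrary. Then every averaged procedure has* $\mathsf{FDR}\le\alpha$.

The proof combines the leave-one-out argument of [2, 3] with the conditioning used for data-driven $\lambda$ in [12, 15]. Averaging levels, rather than estimators of $\pi_0$ as in [7, 12], matters here. It avoids a convexity bias of the same order as the variance.

### 4.2. Attaining the frontier

Throughout, $s_m=(\log m)^4/m$.

**Proposition 4.3** (Deficit and dispersion of averaged procedures). *Assume Condition C.1. Let $b=b_m$, $e_m$ and $v_m$ be any positive sequences tending to 0, with $e_m\ge m^{-2}$ and $mb_mv_m\to\infty$. Suppose that the following hold for large $m$, uniformly over the samples such that $\sup_{[0,1-b]}|\widehat{\mathbb G}_m-G|\le2\sqrt{\log m/m}$:*

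*(a) $\nu([s_m,b])=1$, $\ \int wf\le(1+o(1))e_m$ and $\int w^2\le(1+o(1))m\bar\pi v_m$;*

*(b) $\kappa\ge\tau^\star/2$ and $\widehat{\mathbb G}_m(\kappa)\le\big(1-\frac1{2\log m}\big)\bar\pi\kappa/\alpha$.*

*Then the averaged procedure is stable, and*
$$\varepsilon_m\le(1+o(1))e_m,\qquad(\varepsilon_m^2+\sigma_m^2)^{1/2}\le(1+o(1))(\sqrt{v_m}+e_m).$$

Since $\bar\pi>\alpha$, requirement (b) holds for the constant cap $\kappa=1-b$.

**Theorem 4.4** (Sharpness of the frontier). *Assume Conditions C.1 and C.2. Let $e_m$ and $v_m$ be given by (5), with $e_m^2=o(v_m)$, $e_m\ge m^{-2}$ and $v_m=o(\log^{-4}m)$. There is an averaged procedure, with deterministic weights chosen according to $G$, for which $\max(\varepsilon_m/e_m,\sigma_m^2/v_m)\to1$.*

## 5. Connection between fluctuations and power

In sections 5.1 and 5.2 we assume Conditions C.1 and C.2, and that $g$ is $C^1$ near $\tau^\star$.

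### 5.1. Heuristics

For $a$ near $\alpha$, let $t(a)$ solve $\bar\pi t/G(t)=a$. Then $\Pi(a)=G(t(a))-\pi_0t(a)$ is the limiting number of true discoveries per hypothesis of the Oracle with target $a$. Put
$$A=\alpha\Pi'(\alpha),\qquad\theta=-\frac{\alpha\Pi''(\alpha)}{2\Pi'(\alpha)},$$
so that
$$\Pi(\alpha(1+y))=\Pi(\alpha)+A(y-\theta y^2)+o(y^2).\tag{7}$$
Let $k=\bar\pi/g(\tau^\star)\in(\alpha,1)$ and $\gamma=-\tau^\star g'(\tau^\star)/(g(\tau^\star)-\pi_0)$. Differentiation gives
$$A=\frac{\bar\pi\tau^\star(1-\pi_0/g(\tau^\star))}{k-\alpha}>0,\qquad\theta=\frac{\gamma(1-\bar\alpha)k^2}{2(k-\alpha)^2}-\frac{\alpha}{k-\alpha}.\tag{8}$$
We define the *loss* of a procedure as
$$L_m=m\Pi(\alpha)-\mathbb E[\text{number of true discoveries}].$$

Expansion (7) suggests that $L_m\approx mA(\varepsilon_m+\theta\sigma_m^2)$. For STS04($1-h$) and a power tail, the two terms in the bracket have orders $h^\beta$ and $1/(mh)$. Power thus balances the variance against the bias, whereas mean squared error balances it against the squared bias.

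### 5.2. Formal connections

**Theorem 5.1** (Power of a stable procedure). *For every stable procedure and every $\eta>0$, there is a constant $K$ such that, for all $m$,*
$$\Big|L_m-mA\big\{\varepsilon_m+\theta(\varepsilon_m^2+\sigma_m^2)\big\}\Big|\le\eta\,m(\varepsilon_m^2+\sigma_m^2)+K.$$

The Oracle has $\varepsilon_m=0$ and $\sigma_m^2=O(1/m)$. Up to a bounded term, $L_m$ is therefore the expected number of true discoveries lost to the Oracle.

**Condition C.4** (Diminishing returns). *The density $g$ is $C^1$ near $\tau^\star$, and $\theta>0$.*

**Condition C.5** (Randomization loses power). *For all $t\in[0,1]\setminus\{\tau^\star\}$, with $t/G(t)$ read as 0 at $t=0$,*
$$G(t)-\pi_0t<\Pi(\alpha)+A\Big(\frac{\bar\pi t}{\alpha G(t)}-1\Big).$$

Condition C.5 says that the power curve lies below its tangent at $\alpha$. If the curve rises above that tangent, mixing two thresholds beats the Oracle at first order, as in [20]. The Oracle is then no longer a benchmark for unrestricted procedures.

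For $\theta>0$, define $c_m^\star$ and $\rho_m$ by
$$m\bar\pi I(c_m^\star)=2\theta,\qquad\rho_m=c_m^\star-\frac{J(c_m^\star)}{2I(c_m^\star)}\ \in\ [c_m^\star/2,\,c_m^\star].\tag{9}$$
Thus $c_m^\star$ is the relative height reached by pouring $2\theta$ additional expected $p$-values into the lowest part of the histogram. By (2) and (3),
$$\rho_m=\min_w\Big\{\int wf+\frac{\theta}{m\bar\pi}\int w^2\Big\},\tag{10}$$
where the minimum is over probability densities and is reached at $w_{c_m^\star}$.

**Theorem 5.2** (Power envelope). *Assume Conditions C.1, C.2 and C.4. Then $m\rho_m\to\infty$, and the following hold.*

*(i) Every stable valid procedure satisfies $L_m\ge(1-o(1))\,Am\rho_m$.*

*(ii) Under Condition C.5, this bound holds for every valid procedure.*

*(iii) If $\rho_m=o(\log^{-4}m)$, a stable averaged procedure, with deterministic weights chosen according to $(\pi_0,G)$, satisfies $L_m\sim Am\rho_m$.*

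**Corollary 5.3** (Power tails). *Assume Conditions C.1, C.3 and C.4. Then*
$$\rho_m\sim\frac{\beta+1}{2\beta+1}\,Ch_m^\beta,\qquad h_m=\Big(\frac{2\theta(\beta+1)}{\beta C\bar\pi m}\Big)^{1/(\beta+1)},\tag{11}$$
*so the envelope has order $m^{1/(\beta+1)}$. Procedure* STS04$(1-m^{-1/(\beta+1)})$ *attains this order. Moreover, for every stable valid procedure:*

*(i) if $\sigma_m^2=O(m^{-2\beta/(2\beta+1)})$, then $\liminf L_m/m^{(\beta+1)/(2\beta+1)}>0$;*

*(ii) if $L_m=O(m^{1/(\beta+1)})$, then $\liminf m^{\beta/(\beta+1)}\sigma_m^2>0$.*

A stable valid procedure therefore cannot have both the best rate for its FDP and the best rate for its power.

*Example* 5.4 (Two-sided Gaussian tests). Let $\alpha<\pi_0<1$, and let the alternative mean be $\mu>0$. Then $g_1(p)=e^{-\mu^2/2}\cosh(\mu z)$, where $p=2\overline\Phi(z)$. Condition C.3 holds with $\beta=2$, and Condition C.1 holds because $g(0+)=\infty$.

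Since $k^2\ge4\alpha(k-\alpha)$, (8) shows that Condition C.4 holds if $\gamma(1-\alpha)>1/2$. Here $\gamma=\mu\tanh(\mu z)\overline\Phi(z)/\phi(z)$, evaluated at the cutoff $z$ of the Oracle. The requirement is roughly that the signal exceed half the cutoff. It is met, for instance, if $\mu=3$, $\alpha\le0.1$ and $1\le z\le5$.

Condition C.5 holds for large $\mu$. Indeed, the slope of the power curve at threshold $t$ is
$$S(t)=\frac{G(t)^2(g(t)-\pi_0)}{\bar\pi(G(t)-tg(t))}.$$
As $\mu\to\infty$, $\tau^\star$ has a limit in $(0,1)$, and $S/g_1$ has a positive limit in $C^1$ on compact subsets of $(0,1]$. Also $-g_1'/g_1\to\infty$ on compact subsets of $(0,1)$. Hence $S$ decreases on a fixed neighborhood of $\tau^\star$, and is $o(S(\tau^\star))$ to its right. Thresholds to its left lose an amount of power of larger order than $A$.

### 5.3. A data-driven procedure

The window $h_m$ in (11) is too narrow for its bias to be detected. We extrapolate it from wider windows.

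**Definition 5.5** (Procedure AS). *For $m<7$, use* BH95. *Otherwise let $b=e^{-\sqrt{\log m}}$ and $\widehat\pi(s)=N(s)/(ms)$, and proceed as follows.*

1. *Let $\kappa$ be the largest $u\in[0,1-4b]$ such that $\widehat{\mathbb G}_m(u)\ge(1-1/\log m)\,\widehat\pi(b)u/\alpha$.*

2. *Compute $\widehat\theta$ from (8), replacing $\pi_0$ and $\bar\pi$ by $\widehat\pi(b)$, $\tau^\star$ by $\kappa$, and $g(\tau^\star)$ and $g'(\tau^\star)$ by*
$$\frac{\widehat{\mathbb G}_m(\kappa+b)-\widehat{\mathbb G}_m(\kappa)}{b}\quad\text{and}\quad\frac{\widehat{\mathbb G}_m(\kappa+2b)-2\widehat{\mathbb G}_m(\kappa+b)+\widehat{\mathbb G}_m(\kappa)}{b^2}.$$

3. *With $\Delta=\widehat\pi(2b)-\widehat\pi(b)$, put*
$$\widehat\beta=\log_2\frac{\widehat\pi(4b)-\widehat\pi(2b)}{\Delta},\qquad\widehat h=\Big(\frac{2\widehat\theta(2^{\widehat\beta}-1)b^{\widehat\beta}}{\widehat\beta\Delta m}\Big)^{1/(\widehat\beta+1)}.$$

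4. *Apply Definition 4.1, with $\nu(ds)$ proportional to $s^{\widehat\beta}ds$ on $[s_m,\widehat h]$. Use the point mass at $b$ instead, unless $\widehat\theta,\Delta,\widehat\beta$ are defined and positive and $s_m<\widehat h\le b$.*

**Theorem 5.6** (Efficiency of procedure AS). *Procedure* AS *controls* FDR *for every $m$ under the assumptions of Theorem 4.2. At each $(\pi_0,G)$ satisfying Conditions C.1, C.3 and C.4, it is stable and $L_m$ has order $m^{1/(\beta+1)}$. If in addition $\pi_0=\bar\pi$, then $L_m\sim Am\rho_m$.*

The restriction on the constant arises because $\theta$ depends on $\pi_0$, which the data do not identify. Some regularity of the tail is also necessary, as the next result shows.

**Proposition 5.7** (No universal adaptation). *Fix any $\theta>0$ in (9). For every valid procedure, there is a $G$ satisfying Conditions C.1 and C.2 such that, with $\pi_0=\bar\pi$, $\limsup(\varepsilon_m+\theta\sigma_m^2)/\rho_m=\infty$.*

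## 6. Concluding remarks

Table 1 summarizes the results for $\beta=2$.

TABLE 1. *Orders of magnitude under Conditions C.1, C.3 with $\beta=2$, and C.4.*

| Procedure | Deficit $\varepsilon_m$ | Dispersion $\sigma_m$ | Loss $L_m$ |
|---|---|---|---|
| Oracle (not valid) | $0$ | $m^{-1/2}$ | $O(1)$ |
| STS04($\lambda$), fixed $\lambda$ | $1$ | $m^{-1/2}$ | $m$ |
| Any stable valid procedure with $\sigma_m=O(m^{-2/5})$ | at least $m^{-2/5}$ | $O(m^{-2/5})$ | at least $m^{3/5}$ |
| STS04($1-m^{-1/3}$) and AS | $O(m^{-2/3})$ | $m^{-1/3}$ | $m^{1/3}$ |

**Choice of $\lambda$.** The width of the window matters much more than its shape. For $\beta=2$, the constant in (6) is $36C/125$, against $C/3$ for uniform weights. Procedure STS04 with the best $\lambda$ is therefore within a factor $(125/108)^{1/3}\approx1.05$ of the envelope.

**Scope.** Theorems 3.1 and 4.2 hold for every $m$. The efficiency statements are asymptotic and pointwise in $G$. The tuning sequences of procedure AS were chosen for the proof, and we have not studied its power at moderate $m$.

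**Extensions.** We have not determined the exact bounded loss for flat tails, or the second-order envelope when randomization helps. Procedures based on $Z$ scores, and dependent $p$-values, are also left open.

## 7. Proof of main results

The letter $K$ denotes constants that do not depend on $m$. We use the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [16]: an empirical distribution function of $m$ i.i.d. observations is at uniform distance greater than $x$ from its mean with probability at most $2e^{-2mx^2}$. We also use the elementary identity
$$\mathbb E\frac1{1+\mathrm{Bin}(n,q)}=\frac{1-(1-q)^{n+1}}{(n+1)q}.\tag{12}$$

### 7.1. Lower bounds on fluctuations

*Proof of Theorem 3.1.* Write $h,I,J$ for their values at $c$. Consider the density
$$g_c=\frac{\max(g,\bar\pi(1+c))}{1+\bar\pi I},$$
with null proportion $g_c(1)$. This pair belongs to the model. Its posterior null probability is
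$$\ell_c(p)=\min\{1,(1+c)\ell(p)\}\ge(1+c)\ell(p)-c\,\mathbf 1_{p>1-h}.$$
Among the $R$ smallest $p$-values, the fraction exceeding $1-h$ is at most $N(h)/m$. Under $g_c$, this ratio has mean $hg_c(1)\le h$.

Let $\Lambda=\prod_i g_c(P_i)/g(P_i)$, and take expectations under $G$. Validity under $g_c$ gives
$$\alpha\ge(1+c)\,\alpha\,\mathbb E[\Lambda(1+Y)]-ch.$$
As $\mathbb E\Lambda=1$ and $\mathbb EY=-\varepsilon_m$, this reads
$$\varepsilon_m-\mathbb E[(\Lambda-1)Y]\ge\frac c{1+c}\Big(1-\frac h\alpha\Big).\tag{13}$$
Since $g\ge\bar\pi$,
$$\int\frac{g_c^2}{g}\le\frac{1+2\bar\pi I+\bar\pi J}{(1+\bar\pi I)^2}\le1+\bar\pi J.\tag{14}$$
Hence $\operatorname{Var}\Lambda\le e^{m\bar\pi J}-1$. The Cauchy-Schwarz inequality and $\operatorname{Var}Y\le\sigma_m^2$ conclude the proof. □

*Proof of Corollary 3.2.* Choose $c$ such that $m\bar\pi J(c)=1$. Then $c\to0$ and $h(c)\to0$, so that $\varepsilon_m+2\sigma_m\ge(1-o(1))c$. As $J(c)\le c^2h(c)$, we have $mc^2\to\infty$. Under Condition C.3, (4) shows that $c$ has order $m^{-\beta/(2\beta+1)}$. Finally, $\mathbb E(\mathsf{FDP}-\bar\alpha)^2=\bar\alpha^2(\varepsilon_m^2+\sigma_m^2)$. □

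*Proof of Theorem 3.3.* Choose $u_m$ with $e_m=o(u_m)$ and $u_m^2=o(v_m)$, and put $c'=\min(c_m,e_m+u_m)$. We claim that
$$m\bar\pi J(c')\le(1+o(1))\frac{(c'-e_m)^2}{v_m}.\tag{15}$$
If $c'=c_m$, this is an identity by (2). Otherwise $c'=(1+o(1))(c'-e_m)$. Since $J(c)/c^2$ is nondecreasing, we then have
$$\frac{J(c')}{c'^2}\le\frac{J(c_m)}{(c_m-e_m)^2}=\frac1{m\bar\pi v_m},$$
which proves (15). The right side of (15) tends to 0, because $c'-e_m\le u_m$.

Suppose that $\varepsilon_m\le(1-\eta)e_m$ along a subsequence, for some $\eta>0$. Theorem 3.1 at $c'$ gives
$$(1+o(1))\,\sigma_m\frac{c'-e_m}{\sqrt{v_m}}\ge(1-o(1))c'-(1-\eta)e_m\ge(1-o(1))(c'-e_m).$$
Hence $\sigma_m^2\ge(1-o(1))v_m$ along that subsequence. □

### 7.2. Averaged procedures

*Proof of Theorem 4.2.* Let $i$ be one of the $m_0$ true nulls. A superscript 0 indicates that $P_i$ has been replaced by 0.

The two empirical distribution functions agree on $[P_i,1]$. If $P_i\le\widehat\tau$, or if $P_i\le\widehat\tau^0$, Definition 4.1 shows that both samples give the same $\kappa,\nu,\widehat a,\widehat\tau$ and $R$. Therefore
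$$\mathbb E\frac{\mathbf 1_{P_i\le\widehat\tau}}{R\vee1}=\mathbb E\frac{\widehat\tau^0}{R^0},\qquad\text{and}\qquad\frac{\widehat\tau^0}{R^0}\le\frac{\widehat a^0}m\ \text{ with equality if }\widehat\tau^0<\kappa^0.\tag{16}$$

Condition on the alternative $p$-values, and on $P_j\wedge(1-b)$ for the other true nulls $j$. This fixes $\nu^0$. It also fixes the number $W_0\sim\mathrm{Bin}(m_0-1,b)$ of these nulls above $1-b$. Conditionally, $N^0(s)$ is at least a $\mathrm{Bin}(W_0,s/b)$ variable. Two applications of (12) give
$$\mathbb E\,\widehat a^0\le\alpha\,\mathbb E\frac{mb}{1+W_0}\le\frac{\alpha m}{m_0}.$$
Summing (16) over the true nulls concludes the proof. □

*Proof of Proposition 4.3.* Put
$$\bar G(s)=1-G(1-s)=\bar\pi\int_0^s(1+f),\qquad q(s)=\frac{\bar\pi s}{\bar G(s)},\qquad y_s=\frac{1+N(s)}{m\bar G(s)}-1.$$
Since $0\le1-q(s)\le s^{-1}\int_0^sf$, we have
$$\frac{\bar\pi\widehat a}{\alpha}=\int\frac{q(s)}{1+y_s}\,\nu(ds),\qquad0\le1-\int q\,d\nu\le\int wf.\tag{17}$$
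Let $\mathcal G$ be the $\sigma$-field generated by $\widehat{\mathbb G}_m$ on $[0,1-b]$. It determines $\kappa$, $\nu$ and $W=N(b)$. Given $\mathcal G$, the $W$ remaining $p$-values form an i.i.d. sample from $G$ conditioned on $(1-b,1]$.

*Step 1: stability.* Let $E_1\in\mathcal G$ be the event in the statement. Let $E_2$ be the event that $|y_s|\le\log^{-5/4}m$ for all $s\in[s_m,b]$. Then $E=E_1\cap E_2$ has probability $1-O(m^{-7})$.

For $E_1$ this follows from the DKW inequality. For $E_2$, take a grid on which $\bar G$ increases by factors of at most $1+\log^{-2}m$. It needs $O(\log^3m)$ points. At each of them, Chernoff's bound shows that $|y_s|>\frac12\log^{-5/4}m$ has probability at most $2\exp(-K^{-1}\log^{3/2}m)$. Monotonicity of $N$ covers the other values of $s$. These bounds remain true if $P_1$ is replaced by 0.

On $E$, (17) shows that $\bar\pi\widehat a/\alpha$ tends to 1 uniformly, and is at most $1+2\log^{-5/4}m$. By (b), $\widehat{\mathbb G}_m(\kappa)<\kappa/\widehat a$ for large $m$. Thus $\widehat\tau<\kappa$ and $R/m=\widehat\tau/\widehat a$.

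The function $G(u)-\bar\pi u/\alpha$ is positive on $(0,\tau^\star)$ and negative on $(\tau^\star,1]$. So (b) gives $\kappa\ge\tau^\star-o(1)$, and then $\widehat\tau\to\tau^\star$ uniformly on $E$. This proves stability.

*Step 2: deficit.* In this step $P_1$ is replaced by 0. By (16), Step 1 and $\widehat a\le m$,
$$\mathsf{FDR}\ge\pi_0\,\mathbb E\widehat a-O(m^{-6}).$$
Let $Z=m\bar G(b)/(1+W)\le m$. By (12), $\mathbb EZ=1-G(1-b)^m=1-O(m^{-6})$, and
$$\mathbb E\Big[\frac{\bar\pi\widehat a}\alpha\,\Big|\,\mathcal G\Big]=Z\int q(s)\Big\{1-\Big(1-\frac{\bar G(s)}{\bar G(b)}\Big)^{W+1}\Big\}\nu(ds).$$
On $E_1\cap\{Z\le2\}$, which contains $E$, the power inside the braces is at most $\exp(-\bar\pi\log^4m/2)$. The right side is then at least $Z\{1-(1+o(1))e_m\}$. Taking expectations and using $e_m\ge m^{-2}$ gives $\varepsilon_m\le(1+o(1))e_m$.

*Step 3: dispersion.* Let $V(t)$ count the null $p$-values not exceeding $t$, and let $D_0=\sup_t|V(t)/m-\pi_0t|$. The DKW inequality gives $\mathbb ED_0^2=O(1/m)=o(v_m)$. On $E$, Step 1 gives $\mathsf{FDP}=\pi_0\widehat a+O(D_0)$. By (17), it follows that on $E$
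$$\Big|\frac{\mathsf{FDP}}{\bar\alpha}-1\Big|\le(1+o(1))e_m+\Big|\int q(s)y_s\,d\nu\Big|+2\int y_s^2\,d\nu+KD_0.\tag{18}$$
Write
$$y_s=\bar y+z_s+\frac1{m\bar G(s)},\qquad\bar y=\frac W{m\bar G(b)}-1,\qquad z_s=\frac{N(s)-\mathbb E[N(s)\mid\mathcal G]}{m\bar G(s)}.$$
We have $\mathbb E\bar y^2\le1/(m\bar\pi b)=o(v_m)$. We now work conditionally on $\mathcal G$, on the event $E_1\cap\{|\bar y|\le1/\log m\}$, which contains $E$.

The variable $\int q(s)z_s\,d\nu$ is the centered version of $m^{-1}\sum_i\widetilde w(1-P_i)$, where
$$\widetilde w(x)=\int\frac{q(s)}{\bar G(s)}\mathbf 1_{x<s}\,\nu(ds)\le\frac{w(x)}{\bar\pi}.$$
Its conditional variance is therefore at most
$$\frac{W}{m^2\bar G(b)}\cdot\frac{1+f(b)}{\bar\pi}\int w^2\le(1+o(1))v_m.$$

By the fourth moment of the binomial law, the conditional $L^2$ norm of $z_s^2$ is at most $K/(ms)$. By Minkowski's inequality, the terms of (18) involving $z_s^2$ or $1/(m\bar G(s))$ have norm at most
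$$K\int\frac{\nu(ds)}{ms}=\frac{Kw(0)}m.$$
Since $w$ is constant on $[0,s_m]$, we have $s_mw(0)^2\le\int w^2$. Hence $(w(0)/m)^2=O(v_m/\log^4m)$.

Taking $L^2$ norms in (18) concludes the proof, because the FDP is bounded outside $E$. □

*Proof of Theorem 4.4.* Let $w$ be the density proportional to $\min(w_{c_m},w_{c_m}(s_m))$. The mass removed by this truncation is at most
$$\int_0^{s_m}w_{c_m}\le(s_m\,m\bar\pi v_m)^{1/2}\to0.$$
Thus $w$ satisfies the integral bounds in (a). It is the weight function of the probability measure $\nu(ds)=-s\,dw(s)$, which is carried by $[s_m,h(c_m)]$.

Take $b=h(c_m)^{1/2}$ and $\kappa=1-b$. By (2), $mbv_m\to\infty$. The result follows from Proposition 4.3 and Theorem 3.3. □

### 7.3. Power

Put $X=R/m$, $x^\star=G(\tau^\star)$, $r=\pi_0/\bar\pi$ and $D=\|\widehat{\mathbb G}_m-G\|_\infty$, so that $\mathbb ED^2=O(1/m)$. Let $\omega=\ell\circ G^{-1}$, extended by constants outside $[0,1]$. This function is nondecreasing with values in $[0,1]$, and $|\omega(u)-k|\le K|u-x^\star|$.

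The function $Q(u)=G(P_{(\lceil mu\rceil)})$ satisfies $|Q(u)-u|\le D$. Define
$$\Omega(x)=\int_0^x\omega=\bar\pi G^{-1}(x),\qquad\Omega_m(x)=\int_0^x\omega\circ Q.$$
For $X>0$ we have $1+Y=\Omega_m(X)/(\alpha X)$. The conditional expected number of true discoveries is $mT$, where $T=X-r\Omega_m(X)$.

**Lemma 7.1.** *We have $\|\Omega_m-\Omega\|_\infty\le D$. There is a centered variable $\xi$, with $|\xi|\le D$, such that for all $x\in[0,1]$,*
$$|\Omega_m(x)-\Omega(x)-\xi|\le KD(D+|x-x^\star|).$$

*Proof of Lemma 7.1.* Integrating $\omega(u-D)\le\omega(Q(u))\le\omega(u+D)$ gives, for $x\le x'$,
$$\Big|\int_x^{x'}(\omega\circ Q-\omega)\Big|\le D\{\omega(x'+D)-\omega(x-D)\}.$$
This proves the first claim, and reduces the second to the case $x=x^\star$. Put
$$\xi=\int_0^1(k-\omega)_+-\int_0^1(k-\omega\circ Q)_+.$$
The second integral is the sample mean of $(k-\ell(P_i))_+$, so $\xi$ is centered. The same monotonicity argument gives $|\xi|\le D$.

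Since $\Omega(x^\star)=kx^\star-\int_0^1(k-\omega)_+$, we have
$$\Omega_m(x^\star)-\Omega(x^\star)-\xi=\int_0^{x^\star}(\omega\circ Q-k)_++\int_{x^\star}^1(k-\omega\circ Q)_+.$$
Both integrands vanish at distance more than $D$ from $x^\star$, and both are at most $KD$. □

**Lemma 7.2.** *Let $\zeta=-(r+A/(\alpha x^\star))\xi$. For every $\eta>0$ there are $\delta,K>0$ such that, whenever $|X-x^\star|\le\delta$,*
$$|T-\Pi(\alpha)-A(Y-\theta Y^2)-\zeta|\le\eta Y^2+KD^2.$$

*Proof of Lemma 7.2.* Let $y=\Omega(X)/(\alpha X)-1$, so that $X-r\Omega(X)=\Pi(\alpha(1+y))$. The derivative of $\Omega(x)/x$ at $x^\star$ is $(k-\alpha)/x^\star>0$. For small $\delta$, $|y|$ and $|X-x^\star|$ are therefore comparable. Lemma 7.1 gives
$$T=\Pi(\alpha(1+y))-r\xi+O(D^2+D|y|),\qquad Y=y+\frac\xi{\alpha x^\star}+O(D^2+D|y|).$$
In particular $y=Y+O(D)$. By (7),
$$T-\Pi(\alpha)-AY-\zeta=-A\theta Y^2+o(y^2)+O(D^2+D|Y|),$$
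where $o(y^2)$ refers to $\delta\to0$. It remains to use $2D|Y|\le\eta'Y^2+D^2/\eta'$ with $\eta'$ small. □

*Proof of Theorem 5.1.* All variables in Lemma 7.2 are bounded. By stability, the event $\{|X-x^\star|>\delta\}$ contributes $O(1/m)$ to their expectations.

The labels are independent given the data, so the conditional variance of the FDP is at most $1/(R\vee1)$. Its mean is $O(1/m)$, again by stability. Hence $\mathbb EY^2=\varepsilon_m^2+\sigma_m^2+O(1/m)$. Taking expectations in Lemma 7.2 concludes the proof, since $\mathbb EY=-\varepsilon_m$ and $\mathbb E\zeta=0$. □

*Proof of Theorem 5.2.* Write $c=c_m^\star$, and $h,I,J$ for their values at $c$. We have $c\to0$ and $h\to0$. As $I\le ch$, (9) gives $mc\to\infty$, hence $m\rho_m\to\infty$.

Also $m\bar\pi J=2\theta J/I\le2\theta c$. Thus $\chi^2=e^{m\bar\pi J}-1$ satisfies, for all $x\ge0$,
$$x\chi\le\theta x^2+\frac{\chi^2}{4\theta}=\theta x^2+\frac J{2I}+O(c^2).\tag{19}$$

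(i) Theorem 3.1 and (19) give $\varepsilon_m+\theta\sigma_m^2\ge(1-o(1))\rho_m$. Since $\varepsilon_m\ge0$, Theorem 5.1 gives, for small $\eta$,
$$L_m\ge m(A-\eta/\theta)(\varepsilon_m+\theta\sigma_m^2)-K.\tag{20}$$
As $\eta$ is arbitrary, (i) follows.

(ii) Fix a small $\eta$, take $\delta$ from Lemma 7.2, and let $B=\{|X-x^\star|>\delta\}$. We claim that, for some $d>0$,
$$T-\Pi(\alpha)-AY-\zeta\le-d+KD^2\quad\text{on }B.\tag{21}$$
Condition C.5 at $t=0$ gives $A<\Pi(\alpha)$. Let $x_0=(\Pi(\alpha)-A)/2$. If $X\le x_0$, then $T\le x_0$ and $Y\ge-1$, so the left side of (21) is at most $-x_0+KD$. If $X\ge x_0$, replacing $\Omega_m$ by $\Omega$ changes it by $O(D)$. Condition C.5 and compactness then bound it by $-d'+KD$, for some $d'>0$. Both bounds imply (21).

By Lemma 7.2 and (21),
$$\frac{L_m}m\ge(A-\eta/\theta)\big(\varepsilon_m+\theta\,\mathbb E[Y^2\mathbf 1_{B^c}]\big)+d\,\mathbb P(B)-\frac Km.\tag{22}$$
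It is enough to consider those $m$ for which $L_m\le Am\rho_m$. For them, (22) gives $\mathbb P(B)=O(c)$.

The factors of $\Lambda$ in (13) have mean 1 and lie within $c$ of 1. By (14), their variance $\varsigma^2$ satisfies $m\varsigma^2=O(c)$. Hence
$$\mathbb E\Lambda^j=1+\binom j2m\varsigma^2+O(c^2)\qquad(j\le4).$$
Expanding the fourth power gives $\mathbb E(\Lambda-1)^4=O(c^2)$. Since $Y$ is bounded, Hölder's inequality yields
$$\mathbb E\big[|(\Lambda-1)Y|\mathbf 1_B\big]=O(c^{1/2}c^{3/4})=o(c).$$
So (13) implies $\varepsilon_m+\chi\,\mathbb E[Y^2\mathbf 1_{B^c}]^{1/2}\ge(1-o(1))c$. By (19),
$$\varepsilon_m+\theta\,\mathbb E[Y^2\mathbf 1_{B^c}]\ge(1-o(1))\rho_m.$$
Inserting this in (22) proves (ii).

(iii) Use (5) with $c_m=c$. Then $e_m+\theta v_m=\rho_m$, and in particular $v_m=o(\log^{-4}m)$. Take the procedure built in the proof of Theorem 4.4, and apply Proposition 4.3 with $e_m\vee m^{-2}$ in place of $e_m$. This gives
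$$\varepsilon_m\le e_m+o(\rho_m),\qquad\varepsilon_m^2+\sigma_m^2\le v_m+o(\rho_m).$$
Theorem 5.1 and (i) conclude the proof. □

*Proof of Corollary 5.3.* Formula (11) follows from (4) and (9).

Let $h$ have order $m^{-1/(\beta+1)}$. Apply Proposition 4.3 with $\nu$ the point mass at $h$, $b=\sqrt h$, $\kappa=1-b$, $e_m=Ch^\beta/(\beta+1)$ and $v_m=1/(m\bar\pi h)$. This procedure differs from STS04($1-h$) only if $\widehat a\ge1-b$, which has probability $O(m^{-7})$. Theorem 5.1 then gives the stated order.

For (i), apply Theorem 3.1 with $c=\eta m^{-\beta/(2\beta+1)}$. By (4), the term containing $\sigma_m$ is at most $K\eta^{1/(2\beta)}c$. For small $\eta$ we obtain $\varepsilon_m\ge c/2$, and (20) gives the claim.

For (ii), (20) shows that $\varepsilon_m\le c/2$ with $c=Km^{-\beta/(\beta+1)}$ and $K$ large. By (4), $m\bar\pi J(c)=O(c)$. Theorem 3.1 then shows that $\sigma_m^2/c$ is bounded away from 0. □

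### 7.4. Adaptation

*Proof of Theorem 5.6.* The cap and the measure of procedure AS are determined by $\widehat{\mathbb G}_m$ on $[\kappa,1-b]$, as Definition 4.1 requires. FDR control follows from Theorem 4.2.

Let $\bar\theta$ be the value of (8) at $\pi_0=\bar\pi$. The first term of $\theta$ in (8) is a nonnegative multiple of $(1-r\alpha)/(1-rk)$, which increases with $r$. Hence $\bar\theta\ge\theta>0$. Define $c_m^\star$ and $h_m$ with $\bar\theta$, and let $e_m,v_m$ be given by (5) at $c_m^\star$.

The following limits are uniform over the samples considered in Proposition 4.3. Note that $\sqrt{\log m/m}$ is negligible compared with every power of $b$, and that every positive power of $b$ is $o(1/\log m)$. For $s\in\{b,2b,4b\}$, Condition C.3 therefore gives
$$\widehat\pi(s)=\bar\pi+\frac{\bar\pi Cs^\beta}{\beta+1}\big(1+O(b^{\beta'})\big).\tag{23}$$

In particular $\widehat\pi(b)=\bar\pi+o(1/\log m)$, so $\kappa\to\tau^\star$. The inequality defining $\kappa$ is then an equality, which gives (b). Since $g$ is $C^1$ near $\tau^\star$, the difference quotients converge, and $\widehat\theta\to\bar\theta$.

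By (23),
$$\widehat\beta=\beta+o(1/\log m),\qquad\Delta\sim\frac{\bar\pi C(2^\beta-1)b^\beta}{\beta+1}.$$
Hence $\widehat h/h_m\to1$. The rescaled weight $u\mapsto h_mw(h_mu)$ thus converges boundedly to $\frac{\beta+1}\beta(1-u^\beta)_+$, and its support stays bounded. By (2) and (4), this gives (a). Moreover $mbv_m$ has the order of $b/h_m$, which tends to infinity.

Proposition 4.3 and Theorem 5.1 yield stability and
$$L_m\le(1+o(1))\,mA(e_m+\theta v_m).$$
The right side has order $m^{1/(\beta+1)}$, and is equivalent to $Am\rho_m$ when $\theta=\bar\theta$. Theorem 5.2(i) gives the matching lower bounds. □

*Proof of Proposition 5.7.* Suppose that the ratio is bounded at every such $G$. Take a $G$ satisfying Condition C.1, and Condition C.3 with $\beta=2$. Then $\sigma_m=O(m^{-1/3})$ at $G$.

For large $m$, put $d=m^{-1/3}$, $u=m^{-1/2}$ and $\psi(x)=\min\{1,(2-x/u)_+\}$. Let $\widetilde g(p)$ be the density proportional to $g(p)\{1-d\psi(1-p)\}$, and mark its associated quantities with a tilde. This density satisfies the same two conditions. Also $\widetilde f\ge f$, with equality on $[0,u]$.

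The likelihood ratio of the two samples has variance $O(md^2u)=O(m^{-1/6})$, and
$$\widetilde\ell(p)\le(1-d)\ell(p)+d\,\mathbf 1_{p>1-2u}.$$
Arguing as in the proof of Theorem 3.1, we obtain
$$1-\widetilde\varepsilon_m\le(1-d)\{1+O(\sigma_mm^{-1/12})\}+O(du).$$
Hence $\widetilde\varepsilon_m\ge(1-o(1))m^{-1/3}$. On the other hand, uniform weights on $[0,u]$ in (10) give
$$\widetilde\rho_m\le\widetilde f(u)+\frac\theta{m\widetilde g(1)u}=O(m^{-1/2}).\tag{24}$$
Given $j$, we can therefore choose $m=m_j$ so that $\widetilde\varepsilon_m$ exceeds $j$ times the middle term of (24).

Repeat this construction for $j=1,2,\dots$, each time starting from the last density obtained. For fixed $m$, both sides of the last inequality are continuous under uniform convergence of $\log g$. If the $m_j$ increase fast enough, the densities converge in that sense, and Condition C.1 and all these strict inequalities are preserved. The limit belongs to the model and satisfies Condition C.2. It has $\varepsilon_{m_j}>j\rho_{m_j}$ for all $j$, a contradiction. □

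## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* **57** 289–300.

[2] Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. *Biometrika* **93** 491–507.

[3] Blanchard, G. and Roquain, É. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* **10** 2837–2871.

[4] Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22** 581–586.

[5] Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* **35** 1409–1431.

[6] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

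[7] Döhler, S. and Meah, I. (2023). A unified class of null proportion estimators with plug-in FDR control. Preprint.

[8] Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* **37** 596–618.

[9] Gao, Z. (2025). An adaptive null proportion estimator for false discovery rate control. *Biometrika* **112** asae051.

[10] Gao, Z. and Roquain, É. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. Preprint.

[11] Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32** 1035–1061.

[12] Heesen, P. and Janssen, A. (2016). Dynamic adaptive multiple tests with finite sample FDR control. *J. Statist. Plann. Inference* **168** 38–51.

[13] Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

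[14] Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

[15] MacDonald, P., Liang, K. and Janssen, A. (2019). Dynamic adaptive procedures that control the false discovery rate. *Electron. J. Stat.* **13** 3009–3024.

[16] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[17] Neuvial, P. (2008). Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* **2** 1065–1110.

[18] Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.* **14** 1423–1459.

[19] Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Stat.* **41** 1167–1194.

[20] Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

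[21] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

[22] Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* **64** 479–498.

[23] Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* **66** 187–205.
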